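# Probably Approximately Admissible Pruning with a Random Part Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A coarse-to-fine detector evaluates $n$ parts in sequence. Its pruning thresholds and search heuristics can be set to the extreme partial scores of $m$ positive examples. Existing guarantees for this rule need $m$ to grow linearly with $n$. We ask whether the part order can remove this cost, and show that it can when the part scores are independent or only locally dependent.

For independent scores with arbitrary distributions, a uniformly random order has expected error $O(\ln m\cdot\ln(1+n/\ln m)/m)$. Below the trivial cap of one, this is optimal up to a constant: identically distributed Gaussian scores attain it in every order. In contrast, the greedy order proposed together with the rule can have expected error of order $\min(1,n/m)$ on independent scores.

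More generally, suppose that each part score is a function of independent image cells, that the root score is additive over cells, and that each part is within two overlaps of at most $r$ parts. A random order then has expected error $O(\ln m\cdot(r+\ln(2r)\ln n)/m)$, and for some such distributions every order has expected error $\Omega(\min(1,r/m))$. Our results concern the error rate only and make no claim about detection speed.

# Chapter 1. Introduction

Imagine a bicycle detector with a thousand parts. After evaluating each part, it compares the running score with a threshold and abandons the candidate if the score is too low. A simple way to choose the thresholds is to run the detector on some bicycles and record the lowest score seen at each stage. A new bicycle now has a thousand chances to fall below every bicycle in the sample. How often will it do so?

Girshick [12] analyzed this rule, together with a companion rule for best-first heuristics. He showed that $m>(n/\epsilon)\ln(n/\delta)$ examples make each of them *probably approximately admissible* (PAA): with probability at least $1-\delta$ over the sample, the error is at most $\epsilon$. He also argued that coarse-to-fine search should make matching time fairly insensitive to the number of parts, and he chose the part order with speed in mind. This suggests a question that, to our knowledge, has not been asked. **Can the part order make the number of examples insensitive to the number of parts?**

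We keep the rule unchanged, with a test after every part and every threshold as tight as the sample allows. We answer the question in four steps.

1. We define $r$-local score distributions (Section 1.2). Independent scores have $r=1$, and every distribution has $r\le n$.
2. We show that on any $r$-local distribution a uniformly random order has expected error $O(\ln m\cdot(r+\ln(2r)\ln n)/m)$, with a sharper bound for small $r$ (Chapter 2). No moment, symmetry or common-scale assumption is needed.
3. We deduce a PAA sample size that is polylogarithmic in $n$ for bounded $r$ and holds for most orders. We also show that the greedy order of [12] can need linearly many examples when $r=1$ (Chapter 3).
4. We prove that the sharper bound is tight for bounded $r$, and that no order avoids a linear dependence on $r$ (Chapter 4).

The closest precedent for our rate is the laggard problem of ben-Avraham, Johnson, Monaco, Krapivsky and Redner [3]. They argued heuristically that one of $N$ Brownian particles gains the lead at a rate of about $(\ln N)/N$ per unit of logarithmic time. Our results show that the same order of magnitude bounds the chance of leading for every step distribution. The bound persists for unequal and locally dependent steps once they are shuffled.

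## 1.1 Thresholds, Heuristics, and Their Error

A positive example gives a real vector $(X_0,X_1,\dots,X_n)$ with distribution $D$. Here $X_0$ is the root score, and $X_i$ is the match score of part $i$ minus its deformation cost. The root is always evaluated first and is not counted among the $n$ parts. For $A\subseteq[n]$, write

$$S_A=X_0+\sum_{i\in A}X_i .$$

Let $\pi$ be an order of the parts, and let $A_j$ contain its first $j$ parts. From independent examples $X^1,\dots,X^m$, the rule of [12] computes

$$t_j=\min_{1\le k\le m}S^k_{A_j},\qquad \hat h_j=\max_{1\le k\le m}\sum_{i\notin A_j}X_i^k,\qquad 0\le j\le n. \tag{1.1}$$

A fresh example $X^0$ suffers a *threshold error* if $S^0_{A_j}<t_j$ for some $j$. It suffers a *heuristic error* if $\sum_{i\notin A_j}X_i^0>\hat h_j$ for some $j$. Let $\mathrm{err}$ be the probability of either error given the sample, and let $e_m(\pi)$ be its expectation over the sample. For a fixed order, symmetry and a union bound give $e_m(\pi)\le(2n+1)/(m+1)$.

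Throughout, $n,m\ge2$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## 1.2 The Model

We think of an example as a finite collection of independent *cells* $Z_\nu$ with arbitrary distributions. Part $i$ has a nonempty *footprint* $F_i$, and $X_i$ is any measurable function of the cells in $F_i$. The root may see every cell, but it is additive, as a linear filter is:

$$X_0=\sum_\nu g_\nu(Z_\nu).$$

Parts $i$ and $j$ *interfere* if the footprint of some part meets both $F_i$ and $F_j$. We call $D$ **$r$-local** if it has such a representation in which each part interferes with at most $r$ parts, itself included.

Independent scores are $1$-local. If each footprint meets at most $\Delta$ others, the distribution is $(\Delta^2+1)$-local. Using a single cell shows that every distribution is $n$-local.

The assumption concerns the distribution from which the sample is drawn. In [12], the final parameters are computed after discarding positives with a low total score, and this conditioning can destroy locality. Our bounds apply when (1.1) is computed from the unfiltered positives. The error among fresh positives that pass a score test of probability $\rho$ is then at most $\mathrm{err}/\rho$.

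# Chapter 2. Shuffling the Parts

We will show that the parts arriving between any time and twice that time cost only $O(r\ln m/m)$ in total, however many there are. Few fresh examples are ever close to the most extreme training example. In a random order, those that are far away can seldom catch up.

## 2.1 From Errors to Leaders

Let $M_A=\max_{1\le k\le m}S^k_A$. We say that the fresh example *leads at $A$* if $S_A^0>M_A$. For fixed $A$, this has probability at most $1/(m+1)$.

A threshold error is a lead at some prefix after all scores are negated. A heuristic error is a lead at some prefix after the root is set to zero and the order is reversed. Both operations preserve $r$-locality, so it suffices to bound the probability of leading.

We may assume that no $X_i$ with $i\ge1$ has atoms. To see this, add to each part a small Gaussian term held in a new private cell. This does not change which parts interfere. Leading is defined by strict inequalities, so by Fatou's lemma an upper bound survives as the added terms tend to zero.

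## 2.2 Tails of Independent Sums

For a real random variable $Y$ with independent copy $Y'$, define

$$\psi(Y)=\mathbb E\min\{1,(Y-Y')^2\}.$$

We use Esseen's concentration inequality [10]. There is an absolute constant $C_0\ge1$ such that, for independent $Y_j$,

$$\sup_y\Pr\Big(y\le\sum_jY_j\le y+1\Big)\le C_0\Big(\sum_j\psi(Y_j)\Big)^{-1/2}. \tag{2.1}$$

**Lemma 1** (Tails fall gradually). *There is an absolute constant $c_0\in(0,1)$ with the following property. If $S$ is a sum of finitely many independent variables $Y_j$ and $V=\sum_j\psi(Y_j)$, then for every $y$,*

$$\Pr(S>y-3)\le4\Pr(S>y)+2e^{-c_0V}.$$

*Proof.* Put $C_1=49C_0^2$. Greedily form disjoint groups of summands whose $\psi$-values total between $C_1$ and $C_1+1$. This gives $k\ge V/(C_1+1)-1$ groups. By (2.1), each group sum has probability at most $3/7$ of lying in any given closed interval of length 3.

Let $q$ be the quantile function of a group sum. For $v\in(0,1/2)$, the interval $[q(v),q(v+1/2)]$ has probability at least $1/2$, so its length exceeds 3. Represent the group sum as $q(v+\sigma/2)$, where $v$ is uniform on $(0,1/2)$ and $\sigma$ is an independent fair bit.

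Condition on all the $v$'s and on the ungrouped summands. Then $S$ is a function on $\{0,1\}^k$ that rises by more than 3 whenever a zero becomes a one. A point with $y-3<S\le y$ and at least $k/3$ zeros has at least $k/3$ neighbors with $S>y$. Every point has $k$ neighbors. Counting edges, and applying Hoeffding's inequality to the number of zeros, gives

$$\Pr(y-3<S\le y)\le3\Pr(S>y)+e^{-k/18}.$$

This also holds trivially when $k=0$. Remove the conditioning and take $c_0=1/(18(C_1+1))$. ∎

## 2.3 A Single Epoch

Fix disjoint sets of parts $B$ and $U$. The parts in $B$ have already been evaluated. Each $i\in U$ arrives at an independent uniform time $u_i\in[0,1]$, and

$$A(\tau)=B\cup\{i\in U:u_i\le\tau\}.$$

Suppose that $U$ is colored with $\chi\ge1$ colors so that distinct parts of the same color do not interfere. Our goal is to bound the probability of leading at some $\tau\in[1/4,3/4]$ by $C\chi\ln m/m$. Put

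$$\Psi=K\chi\ln m,\qquad K=\frac{16}{1-e^{-c_0}}.$$

If $|U|\le\Psi$, a union bound over the at most $|U|+1$ sets $A(\tau)$ is enough. Assume therefore that $|U|>\Psi$. Since the scores have no atoms, $\sum_{i\in U}\psi(X_i/w)$ decreases continuously from $|U|$ to 0 as $w$ runs over $(0,\infty)$. Rescaling all scores does not affect leads, so we may assume that

$$\sum_{i\in U}\psi(X_i)=\Psi. \tag{2.2}$$

For a set $H$ of training examples, let $M_A^H=\max_{k\in H}S_A^k$.

**Lemma 2** (Near leads are rare). *There is a function $\theta$ from sets of parts to $[0,1]$ with $\mathbb E\,\theta(A(\tau))\le18/m$ for all $\tau\in[1/4,3/4]$, such that*

$$\Pr(S^0_{A'}>M^H_{A'}-3)\le\theta(A)$$

*whenever $|H|\ge m/3$ and $A'$ is either $A$ or $A$ with one part added.*

*Proof.* By (2.2), some color class $J$ has $\sum_{i\in J}\psi(X_i)\ge K\ln m$. For $i\in J$, let $N_i$ be the set of all parts whose footprints meet $F_i$. These sets are disjoint, and so are the footprints $F_i$.

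Condition on the values $\omega$ of the cells outside $\bigcup_{i\in J}F_i$. Then $S_A$ is a constant plus the sum of the independent variables

$$Y_i(A)=\sum_{\nu\in F_i}g_\nu(Z_\nu)+\sum_{j\in A\cap N_i}X_j,\qquad i\in J.$$

Let $\psi_\omega$ denote $\psi$ under this conditioning, and let $V(A,\omega)=\sum_{i\in J}\psi_\omega(Y_i(A))$. Adding a part to $A$ changes at most one summand, so $V(A',\omega)\ge V(A,\omega)-1$. Applying Lemma 1 and averaging over $\omega$ gives

$$\Pr(S_{A'}>y-3)\le4\Pr(S_{A'}>y)+\beta(A),\qquad \beta(A)=6\,\mathbb E_\omega e^{-c_0V(A,\omega)}.$$

Substitute the independent level $y=M^H_{A'}$. The right side averages to at most $4/(|H|+1)+\beta(A)$. We can therefore take $\theta=\min\{1,12/m+\beta\}$.

It remains to bound $\mathbb E\,\beta(A(\tau))$. For $i\in J$, we have $Y_i(A\cup\{i\})-Y_i(A\setminus\{i\})=X_i$, and the law of $X_i$ does not depend on $\omega$. Since $\min\{1,(a-b)^2\}\le2\min\{1,a^2\}+2\min\{1,b^2\}$,

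$$\psi_\omega(Y_i(A\cup\{i\}))+\psi_\omega(Y_i(A\setminus\{i\}))\ge\psi(X_i)/2.$$

Part $i$ is present in $A(\tau)$, and absent from it, each with probability at least $1/4$, independently of the other parts. So for fixed $\omega$, the $i$-th summand of $V(A(\tau),\omega)$ has mean at least $\psi(X_i)/8$.

These summands lie in $[0,1]$. They are independent because the $N_i$ are disjoint. Using $e^{-c_0x}\le1-(1-e^{-c_0})x$ on $[0,1]$, we obtain

$$\mathbb E\,\beta(A(\tau))\le6\exp\big(-(1-e^{-c_0})K\ln m/8\big)\le6/m.\qquad∎$$

Next we control how fast examples move. By the definition of $\psi$, there are numbers $a_i$ with $\mathbb E\min\{1,(X_i-a_i)^2\}\le\psi(X_i)$. Let $T_i^k$ be $X_i^k-a_i$ clipped to $[-1,1]$, and let $\mu_i=\mathbb E\,T_i^k$. We say that example $k$ *jumps* at part $i$ if $|X_i^k-a_i|>1$. The indicator of a jump is at most $(T_i^k)^2$. Define

$$\Phi_\tau=\max_{0\le k\le m}\Big[\sum_{i\in U}(T_i^k)^2+\Big|\sum_{i\in U\setminus A(\tau)}(T_i^k-\mu_i)\Big|\Big].$$

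**Lemma 3** (No example moves quickly). *If a random variable $\Theta\in[0,1]$ has $\mathbb E\,\Theta\le18/m$, then $\mathbb E[\Theta\Phi_\tau]\le73\Psi/m$.*

*Proof.* Consider $W=\sum_{i\in U}f_i(X_i)$, where the terms have mean zero, are bounded by 2 in absolute value, and have total variance at most $\Psi$. Terms of the same color are independent. Hölder's inequality across the colors, together with $e^x\le1+x+x^2$ for $|x|\le1$, gives

$$\mathbb E\,e^{\pm W/(2\chi)}\le e^{\Psi/(4\chi)}.$$

Hence $\Pr(\pm W>\Psi/2+x)\le e^{-x/(2\chi)}$.

Condition on $A(\tau)$. For each $k$, apply this bound to the upper tail of the centered first sum in $\Phi_\tau$ and to both tails of the second sum. The first sum has mean at most $\Psi$. Taking $x=\Psi+s/2$ gives

$$\Pr(\Phi_\tau>4\Psi+s)\le3(m+1)\,m^{-K/2}e^{-s/(4\chi)}.$$

Since $K\ge16$, integration over $s\ge0$ yields $\mathbb E(\Phi_\tau-4\Psi)_+\le\Psi/m$. Finally, $\Theta\Phi_\tau\le4\Psi\Theta+(\Phi_\tau-4\Psi)_+$. ∎

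**Lemma 4** (Cost of an epoch). *The probability that the fresh example leads at $A(\tau)$ for some $\tau\in[1/4,3/4]$ is at most $C\chi\ln m/m$.*

*Proof.* We have already handled $|U|\le\Psi$, so assume (2.2). Write $G(A)=S_A^0-M_A$, and let $I(A)$ be the indicator of $G(A)>-3$. Let $\ell(A)$ be the training example attaining $M_A$, with ties broken by smallest index.

We abbreviate $G(A(\tau))$ to $G_\tau$, and likewise write $I_\tau$ and $\ell_\tau$. The subscript $\tau-$ denotes the value just before $\tau$. All integrals below are over $[1/4,3/4]$ unless limits are shown. Lemmas 2 and 3 give

$$\mathbb E\,I_\tau\le18/m,\qquad \mathbb E[I_\tau\Phi_\tau]\le73\Psi/m,\qquad \mathbb E[\theta(A(\tau))\Phi_\tau]\le73\Psi/m. \tag{2.3}$$

Define

$$R_\tau=\sum_{i\in U:\ 1/4<u_i\le\tau}I_{u_i-}\big(T_i^0-T_i^{\ell_{u_i-}}\big).$$

We claim that a lead implies one of four events:

- **(a)** $I_{1/4}=1$.
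- **(b)** Some part $i$ arrives in $(1/4,3/4]$ with $I_{u_i}=1$, and the fresh example jumps at $i$.
- **(c)** Some part $i$ arrives in $(1/4,3/4]$ with $I_{u_i}=1$, and example $\ell_{u_i-}$ jumps at $i$.
- **(d)** $|R_\tau|>1/2$ for some $\tau\in[1/4,3/4]$.

Suppose that $G_\tau>0$ and that (a), (b) and (c) fail. Let $\sigma\le\tau$ be the last time at which $I$ changes from 0 to 1. When part $i$ arrives, $M$ changes by at least the increment of the example that previously attained it. So at each arrival in $[\sigma,\tau]$, the change in $G$ is at most

$$X_i^0-X_i^{\ell_{u_i-}}=T_i^0-T_i^{\ell_{u_i-}}\le2.$$

The equality holds because neither example jumps. It follows that $G_\sigma\le-1$ and $R_\tau-R_\sigma\ge G_\tau-G_\sigma>1$. Thus (d) holds, which proves the claim.

We now bound each event by $C\Psi/m$. For (a), this is the first inequality in (2.3).

*Event (b).* Conditioning on $u_i=\tau$ gives $A(\tau)$ the same law as conditioning on $i\in A(\tau)$, an event of probability $\tau$. The expected number of arrivals of type (b) is therefore at most

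$$\int\frac1\tau\,\mathbb E\Big[I_\tau\sum_{i\in U\cap A(\tau)}(T_i^0)^2\Big]d\tau\le4\int\mathbb E[I_\tau\Phi_\tau]\,d\tau\le C\Psi/m.$$

*Event (c).* In the same way, using the set just before each arrival, the expected number of arrivals of type (c) is at most

$$\int\frac1{1-\tau}\,\mathbb E\sum_{i\in U\setminus A(\tau)}(T_i^{\ell_\tau})^2\,I(A(\tau)\cup\{i\})\,d\tau. \tag{2.4}$$

The two factors are dependent. To separate them, split the training sample into sets $H_1$ and $H_2$, each of size at least $m/3$. Let $\ell^h(A)$ be the best example in $H_h$, with the same tie rule. The example $\ell(A)$ belongs to one of the two sets, and being within 3 of the overall maximum implies being above the other set's maximum minus 3. Hence

$$(T_i^{\ell(A)})^2\,I(A\cup\{i\})\le\sum_{h=1}^2(T_i^{\ell^h(A)})^2\,\mathbf 1\big\{S^0_{A\cup\{i\}}>M^{H_{3-h}}_{A\cup\{i\}}-3\big\}.$$

Given $A$, the two factors in each summand depend on disjoint sets of examples. The second has mean at most $\theta(A)$ by Lemma 2. The first, summed over $i$, is at most $\Phi_\tau$ when $A=A(\tau)$. So (2.4) is at most $8\int\mathbb E[\theta(A(\tau))\Phi_\tau]\,d\tau\le C\Psi/m$.

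*Event (d).* Condition on all $m+1$ examples and reveal the arrivals over time. Each absent part of $U$ arrives with intensity $1/(1-\tau)\le4$. Therefore

$$R_\tau=L_\tau+\int_{1/4}^\tau\frac{I_v}{1-v}\sum_{i\in U\setminus A(v)}(T_i^0-T_i^{\ell_v})\,dv,$$

where $L$ is a martingale starting from zero. Subtracting $\mu_i$ from both terms shows that the integrand has absolute value at most $8I_v\Phi_v$. The martingale satisfies

$$\mathbb E\,L_{3/4}^2=\int\mathbb E\Big[\frac{I_v}{1-v}\sum_{i\in U\setminus A(v)}(T_i^0-T_i^{\ell_v})^2\Big]dv\le16\int\mathbb E[I_v\Phi_v]\,dv.$$

Under (d), either the martingale or the integral exceeds $1/4$ in absolute value. Doob's inequality, Markov's inequality and (2.3) bound both probabilities by $C\Psi/m$. ∎

## 2.4 The Error of a Shuffled Order

Define

$$\Lambda(n,m,r)=\ln m\cdot\min\Big\{r\ln\Big(1+\frac n{r\ln m}\Big),\ \ r+\ln(2r)\ln n\Big\}.$$

This quantity is nondecreasing in $m$ and bounded below by a positive absolute constant. We state the theorem for shuffles within blocks, since that costs no extra work.

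**Theorem 5** (Shuffling is enough). *Let $D$ be $r$-local. Cut a fixed order into $b$ consecutive blocks. Let $\pi$ be obtained by shuffling each block uniformly at random, independently of the sample. Then*

$$\mathbb E_\pi\,e_m(\pi)\le\frac{C\,b\,\Lambda(n,m,r)}m .$$

*In particular, a uniformly random order has expected error at most $C\Lambda(n,m,r)/m$.*

*Proof.* By Section 2.1 and a union bound over blocks, it suffices to bound the probability of leading during one block $Q$. Let $B_0$ contain the parts that precede it. Generate the order of $Q$ from independent uniform times $u_i$. The two sets $B_0$ and $B_0\cup Q$ contribute at most $2/(m+1)$, and we set them aside.

For $j\ge0$, put $p=2^{-j}$ and consider two epochs.

- The *early* epoch has $U=\{i\in Q:u_i\le p\}$ and $B=B_0$. It covers the times $[p/4,3p/4]$.
- The *late* epoch has $U=\{i\in Q:u_i>1-p\}$ and $B=B_0\cup(Q\setminus U)$. It covers the times $[1-3p/4,1-p/4]$.

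Together these epochs cover $(0,1)$. Given $U$, the rescaled times in $U$ are independent and uniform, so Lemma 4 applies.

Let $\chi_j$ be the maximum, over $i\in[n]$, of the number of parts in $U$ that interfere with $i$. Its law is the same in both epochs, and $\chi_j\le r$. Greedy coloring of $U$ uses at most $\chi_j$ colors. Each epoch also visits at most $|U|$ sets other than the two set aside. The probability of leading during $Q$ is thus at most

$$\frac2m+\frac Cm\sum_{j\ge0}\min\{n2^{-j},\ \ln m\cdot\mathbb E\chi_j\}. \tag{2.5}$$

Substituting $\chi_j\le r$ bounds the sum by $Cr\ln m\cdot\ln(1+n/(r\ln m))$. This is the first bound in $\Lambda$.

For the second bound, note that $\chi_j$ is a maximum of $n$ binomial variables, each of mean at most $r2^{-j}$. By Jensen's inequality, for every $\lambda>0$,

$$\mathbb E\chi_j\le\frac{\ln n+r2^{-j}(e^\lambda-1)}\lambda .$$

Let $j_0=\lceil\log_2r\rceil$ and $s=(1+\ln n)/\ln2$. We split the sum into three ranges.

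- For $j\le j_0$, take $\lambda=1$. The values $\mathbb E\chi_j$ total at most $(j_0+1)\ln n+4r$.
- For $j=j_0+k$ with $1\le k\le s$, take $\lambda=k\ln2$. Then $\mathbb E\chi_j\le\min\{r,s/k\}$. These values total at most $\int_0^s\min\{r,s/x\}\,dx=s(1+\ln r)$.
- The remaining $j$ exceed $\log_2n$, so the terms $n2^{-j}$ total at most 2.

Hence the sum in (2.5) is at most $C\ln m\cdot(r+\ln(2r)\ln n)$. ∎

## 2.5 Related Work

Setting cascade thresholds from the scores of positive examples goes back at least to the soft cascades of Bourdev and Brandt [4] and the pruning method of Zhang and Viola [16]. The PAA analysis of [12] also appears in the work of Felzenszwalb, Girshick and McAllester [11].

For a fixed order, (1.1) fits the smallest enclosing orthant. The results of Auer and Ortner [2], or of Campi and Garatti [5], therefore improve the sample size to $O((n+\ln(1/\delta))/\epsilon)$. This is optimal for the rule in the worst case, and it is the bound that we improve on for local distributions. Campi and Garatti [6] also bound the error after the fact, using the number of examples that determine the solution. Theorem 5 predicts that this number is small: by symmetry, $(m+1)e_m(\pi)$ is the expected number of examples, out of $m+1$, that are strictly extreme at some stage.

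The calculation in [3] treats the leading Brownian particle as deterministic and predicts a long-time exponent. We do not establish its constant. Devroye, Lugosi and Neu [8] bound the number of *changes* of leader among $N$ simple random walks by roughly $\sqrt{n\ln N}$. We count *distinct* leaders, and there are far fewer of those.

Several of our tools are borrowed. Lemma 1 combines (2.1) with a Bernoulli decomposition, as in [1], and with the antichain viewpoint of Erdős [9]. It is a counterpart to the local tail bounds of Devroye and Lugosi [7] and Keller and Klein [14], which show that tails fall quickly. The use of Hölder's inequality across colors follows Janson [13].

# Chapter 3. Determining the Sample Size and the Part Order

## 3.1 Probably Approximately Admissible Parameters

**Corollary 6** (Sample size). *Let $D$ be $r$-local, let $\epsilon,\delta,\gamma\in(0,1/2]$, and put $d=r+\ln(2r)\ln n$. Suppose that*

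$$m\ge C\,\frac d{\gamma\epsilon}\,\ln\frac d{\gamma\epsilon}\,\ln\frac1\delta .$$

*Then all but a fraction $\gamma$ of the orders satisfy $\Pr(\mathrm{err}>\epsilon)\le\delta$, where the probability is over the sample.*

*Proof.* By Theorem 5, some $m_0=O\big(\frac d{\gamma\epsilon}\ln\frac d{\gamma\epsilon}\big)$ gives $\mathbb E_\pi e_{m_0}(\pi)\le\gamma\epsilon/2$. By Markov's inequality, all but a fraction $\gamma$ of the orders have $e_{m_0}(\pi)\le\epsilon/2$. For such an order, a batch of $m_0$ examples achieves $\mathrm{err}\le\epsilon$ with probability at least $1/2$. Adding examples never increases $\mathrm{err}$, so $\lceil\log_2(1/\delta)\rceil$ independent batches suffice. ∎

For bounded $r$ and fixed $\epsilon,\delta,\gamma$, the sample size is $O(\ln n\ln\ln n)$ as $n$ grows.

A hidden variable, such as pose, can couple all the parts at once. This is harmless if it takes few values.

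**Corollary 7** (Mixtures). *If $D$ is a mixture of $\kappa$ distributions that are each $r$-local, the bound of Theorem 5 holds with an extra factor $\kappa$. The component labels need not be observed.*

*Proof.* Suppose that the fresh example comes from a component of weight $\alpha$, and that $m'$ training examples come from the same component. Ignoring the other examples can only increase the error. So the conditional expected error is at most $Cb\Lambda(n,m,r)/(m'+1)$, which is trivially true also for $m'\le1$. Since $m'$ is binomial, $\mathbb E[1/(m'+1)]\le1/(\alpha(m+1))$. Multiply by $\alpha$ and sum over the components. ∎

## 3.2 The Greedy Order

The greedy rule in equation (3.12) of [12] chooses the next part to make the heuristic as tight as possible. For each candidate part, it computes the total score of the parts that would remain. It then picks the candidate that minimizes the sample maximum of this total minus its sample mean.

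**Theorem 8** (Greedy ordering can need linearly many examples). *For every $n,m\ge2$ and $\zeta>0$, there are independent Gaussian part scores for which the greedy order has expected heuristic error at least*

$$1-\Big(\frac m{m+1}\Big)^n-\zeta .$$

*This holds whether the order is computed from the sample used in (1.1) or from a separate sample of size $m$.*

*Proof.* Let $X_0=0$ and $X_i=\eta^i\xi_i$, where the $\xi_i$ are independent standard Gaussians. Fix their values in all examples and let $\eta\to0$.

Suppose that parts $i,\dots,n$ remain, with $i<n$. Choosing part $i$ leaves a gap of $O(\eta^{i+1})$ between maximum and mean. Any other choice leaves a gap of $\eta^i(g_i+o(1))$, where $g_i$ is the sample maximum of $\xi_i$ minus its sample mean. Almost surely $g_i>0$. So for all small $\eta$, the greedy order is $1,2,\dots,n$.

The score that remains after $i-1$ parts is $\eta^i(\xi_i+o(1))$. The indicator of a heuristic error therefore converges almost surely to the indicator that $\xi_i^0>\max_{1\le k\le m}\xi_i^k$ for some $i$. These $n$ events are independent, and each has probability $1/(m+1)$. Bounded convergence completes the proof. ∎

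With $m=n$, the greedy order thus errs on a constant fraction of positives. On the same distribution, a random order errs on a fraction $O(\ln^2n/n)$.

## 3.3 Keeping Informative Parts Early

The experiments reported in [12] found random orders to be much worse for speed than carefully chosen ones. Theorem 5 permits a compromise. Choose any order using separate data, and shuffle it only within the position blocks $\{1\},\{2,3\},\{4,\dots,7\},\dots$.

No part then changes its position by a factor of two or more, and the set evaluated at the end of each block is unchanged. For $r$-local $D$, the expected error is $O(\Lambda(n,m,r)\ln n/m)$. We have not proved that this preserves the running time.

# Chapter 4. Lower Bounds

## 4.1 Independent Parts

**Theorem 9** (Both logarithms are needed). *Let $X_0=0$, let $X_1,\dots,X_n$ be independent standard Gaussians, and let $m\ge7$. For every fixed order,*

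$$e_m(\pi)\ge c\min\Big\{1,\ \frac{\ln m}m\ln\Big(1+\frac n{\ln m}\Big)\Big\}.$$

*Proof.* All orders give the same law. By symmetry, it suffices to bound the probability of leading.

Let $z$ be the level that a standard Gaussian exceeds with probability $1/m$. Standard tail estimates give $z>1$, $e^{-z^2/2}\le6z/m$ and $c\ln m\le z^2\le2\ln m$.

Define stages $j_1=1$ and $j_{s+1}=\lceil(1+z^{-2})j_s\rceil$, and let $k$ be the number of these that are at most $n$. By induction, $j_s+z^2\le z^2(1+z^{-2})^s$. Since $j_{k+1}>n$ and $k\ge1$,

$$k\ge\frac{z^2}2\ln\Big(1+\frac n{z^2}\Big)\ge c\ln m\cdot\ln\Big(1+\frac n{\ln m}\Big). \tag{4.1}$$

Let $E_s$ be the event that, at stage $j_s$, the fresh example exceeds $z\sqrt{j_s}$ and no training example does. It implies a lead, and

$$\Pr(E_s)=\frac1m\Big(1-\frac1m\Big)^m\ge\frac1{4m}.$$

The fresh example's normalized scores at stages $j_s$ and $j_{s'}$ have correlation $\rho_{ss'}\le e^{-|s-s'|/(4z^2)}$. By Plackett's identity [15], the derivative of a bivariate Gaussian orthant probability with respect to the correlation equals the density at the corner. For $s\ne s'$, this gives

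$$\Pr(E_s\cap E_{s'})\le\frac1{m^2}+\int_0^{\rho_{ss'}}\frac{e^{-z^2/(1+x)}}{2\pi\sqrt{1-x^2}}\,dx.$$

Here $e^{-z^2/(1+x)}\le(6z/m)e^{-z^2(1-x)/4}$. For fixed $s$, at most $8z^2\ln(1/x)$ other indices have $\rho_{ss'}\ge x$. The integrals therefore sum over $s'$ to at most

$$\frac{Cz^3}m\int_0^1\frac{\ln(1/x)}{\sqrt{1-x}}\,e^{-z^2(1-x)/4}\,dx\le\frac Cm.$$

For the last step, the range $x\le1/2$ contributes $O(e^{-z^2/8})$ to the integral. On the remaining range $\ln(1/x)\le2(1-x)$, so it contributes $O(z^{-3})$.

Including the diagonal terms, $\sum_{s,s'}\Pr(E_s\cap E_{s'})\le Ck/m+k^2/m^2$. By the Cauchy–Schwarz inequality,

$$\Pr\Big(\bigcup_sE_s\Big)\ge\frac{(k/4m)^2}{Ck/m+k^2/m^2}\ge c\min\{1,k/m\}.$$

Combining this with (4.1) proves the theorem. ∎

For bounded $r$, Theorems 5 and 9 determine the worst-case expected error of a random order up to a constant factor.

They also give a statement about random walks. Take $N\ge8$ independent walks with independent steps from one arbitrary law. The expected number that hold the strict lead at some time up to $n$ is

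$$O\big(\min\{N,\ \ln N\cdot\ln(1+n/\ln N)\}\big),$$

uniformly over the law, and Gaussian steps attain this order. The upper bound applies because shuffling identically distributed steps does not change their joint law.

## 4.2 Dependent Parts

**Theorem 10** (No order overcomes dependence). *For every $1\le r\le n$ and $m\ge2$, there is an $r$-local distribution on which the expected threshold error is at least $\frac18\min\{1,r/m\}$ for every order. This holds even if the order is chosen using the sample.*

*Proof.* The root and parts $r+1,\dots,n$ score zero, and each of these parts has a private cell. The first $r$ parts share one cell.

Put $q=1/\max\{r,m\}$. An example has each *type* $a\in[r]$ with probability $q$. With the remaining probability, all its scores are zero. An example of type $a$ draws $J$ uniformly from $[r]$ and has

$$-X_i=2a+(4r^2-a^2)\mathbf 1\{i=J\},\qquad i\in[r].$$

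Suppose that $t$ of the first $r$ parts have been evaluated. If $J$ is among them, the negated partial score is $4r^2+t^2-(t-a)^2$. Otherwise it is at most $2r^2$.

Hence a fresh example of type $a$ is pruned by the stage with $t=a$ if $J$ has appeared by then and the sample contains no example of type $a$. The first condition has probability $a/r$, whatever the order. The second has probability $(1-q)^m\ge1/4$. The expected error is therefore at least

$$\sum_{a=1}^rq\cdot\frac ar\cdot\frac14\ge\frac{rq}8.\qquad∎$$

Taking $r=n$ shows that some assumption on dependence is necessary for any sample size sublinear in $n$.

# Chapter 5. Conclusions

The part order affects how many examples a coarse-to-fine detector needs. With independent part scores, an order chosen for tight heuristics can need a number linear in $n$. A random order needs a number that is logarithmic in $n$ up to a factor of $\ln\ln n$, and its expected error matches the Gaussian lower bound. For $r$-local scores the same analysis gives an upper bound that is linear in $r$, and no order can do better than linear.

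The results have limits. Our constants are large, so the bounds say nothing new about a model with six parts. Independent cells are an idealization of real images, and we have run no experiments. When $r$ grows, logarithmic factors separate our upper and lower bounds.

Two questions seem most useful to settle next. The first is whether Theorem 5 survives when low-scoring positives are removed from the sample. The second is which assumptions on background images make shuffling within doubling blocks as fast as the original order, up to a constant factor.

# Bibliography

[1] M. Aizenman, F. Germinet, A. Klein and S. Warzel. On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. *Probability Theory and Related Fields*, 143, 2009.

[2] P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66, 2007.

[3] D. ben-Avraham, B. M. Johnson, C. A. Monaco, P. L. Krapivsky and S. Redner. Ordering of random walks: the leader and the laggard. *Journal of Physics A*, 36, 2003. arXiv:cond-mat/0210501.

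[4] L. Bourdev and J. Brandt. Robust object detection via soft cascade. *CVPR*, 2005.

[5] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19, 2008.

[6] M. C. Campi and S. Garatti. Wait-and-judge scenario optimization. *Mathematical Programming*, 167, 2018.

[7] L. Devroye and G. Lugosi. Local tail bounds for functions of independent random variables. *Annals of Probability*, 36, 2008.

[8] L. Devroye, G. Lugosi and G. Neu. Prediction by random-walk perturbation. *COLT*, 2013.

[9] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51, 1945.

[10] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9, 1968.

[11] P. Felzenszwalb, R. Girshick and D. McAllester. Cascade object detection with deformable part models. *CVPR*, 2010.

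[12] R. Girshick. *Object Detection with Heuristic Coarse-to-Fine Search*. May 2009.

[13] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures and Algorithms*, 24, 2004.

[14] N. Keller and O. Klein. Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis*, 2019. arXiv:1710.07429.

[15] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41, 1954.

[16] C. Zhang and P. Viola. Multiple-instance pruning for learning efficient cascade detectors. *NIPS*, 2007.
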